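\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\ra}{\rightarrow}
\newcommand{\rsa}{\rightsquigarrow}

\title{How Often Can One Double the Cooks?\\[4pt]
\large A Pigeonhole Proof that Parity Breaks Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question: \emph{``Why must a population protocol break symmetry in order to compute parity?''} Michail and Spirakis proved that every protocol with state set $Q$ that stably computes parity has symmetry less than $2^{|Q|-1}$ on populations of odd size. Their proof extracts a \emph{production tree} from an execution, prunes it, and replays it on a smaller population. We obtain the same bound, for every odd size, from \emph{one application of the pigeonhole principle}. The proof takes three short paragraphs and uses no auxiliary lemma. We also (i) shorten the analysis behind their positive result, on threshold predicates with positive coefficients, and (ii) show that the exponential cannot be avoided: for every $|Q|\geq 4$, some parity protocol has symmetry at least $2^{|Q|-3}$ on all sufficiently large populations.
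\end{abstract}

\noindent\textbf{Keywords and phrases:} population protocol, symmetry, symmetry breaking, parity, pigeonhole principle

\section{Introduction}
\label{sec:intro}

\emph{``Double, double toil and trouble''}, chant the three cooks around the cauldron in \emph{Macbeth}. This paper is about what repeated doubling does to a population of finite-state processes. Twice as many processes may be able to produce a state that was out of reach before. But states are few, so some doubling soon brings nothing new. We show that this observation suffices to prove that computing parity requires something close to leader election.

Michail and Spirakis \cite{MS16} measure the parallelism of a population protocol by its \emph{symmetry}. This is the largest $k$ for which a cooperative scheduler can lead the protocol to stability while every occupied state is held by at least $k$ nodes. They showed that threshold predicates with positive coefficients allow symmetry proportional to that of the initial configuration. Their main theorem is that \emph{parity} does not: a protocol with state set $Q$ that decides whether the number of nodes is odd has symmetry less than $2^{|Q|-1}$ on odd populations, however large. Our goal is a simpler proof of this theorem, with the same constant and the same assumptions.

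\subsection{Our Approach}
\label{subsec:approach}

We keep the starting point of \cite{MS16}. If an odd population stabilizes in a configuration $C$, then the population of twice the size can reach $2C$, where it still has to change its output.

The proof in \cite{MS16} now follows an execution from $2C$ that produces output $0$, and transfers it to $C$. The transfer is where the work lies. One associates a production tree with the execution, cuts out repeated states along its paths, bounds the number of leaves, turns the pruned tree back into a schedule, and fits that schedule inside $C$.

We do none of this, and never examine an execution that changes the output. Instead, we take one node of each state in $C$ and keep doubling this sample. If $C$ is highly symmetric, then some doubling yields no new state while the sample still fits in $C$. The states producible at that point all have output $1$, and they are \emph{closed under interactions}, because any two of them can be produced in the two halves of the doubled sample. The configuration $2C$ is trapped in this set, which ends the proof.

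Section~\ref{sec:preliminaries} fixes the definitions. Section~\ref{sec:positive} gives a short proof of the positive result of \cite{MS16}; there the protocol and the plan of the schedule are theirs, and only the accounting is simplified. Section~\ref{sec:parity} treats parity. The new proof is in Section~\ref{subsec:negative} and depends only on the definitions. Section~\ref{sec:conclusions} lists open questions. Appendix~\ref{app:tight} contains a protocol showing that the bound is optimal up to a constant factor.

\subsection{Further Related Work}
\label{subsec:related}

Population protocols were introduced by Angluin \emph{et al.} \cite{AADFP06}. We know of no earlier proof of the parity theorem other than that of Michail and Spirakis. All our references to their paper are to its arXiv version.

Statements that could replace their production-tree lemma \cite[Proposition~2]{MS16} do appear elsewhere. Alistarh \emph{et al.} \cite[Lemma~A.7]{AAEGR17} transfer producible states between configurations with multiplicities at least $2^{|Q|}$. Blondin, Esparza, and Jaax \cite[Proposition~11]{BEJ18} rebuild an execution from multiplicities at most $3^{|Q|}$. Using either one keeps the transfer step and, as they are stated, gives a weaker constant.

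The ingredients of our argument are familiar. Growing chains of sets of producible states are used by Doty \cite{Do14}. Producing two states in disjoint parts of a population and then letting them meet is implicit in production trees, and is also used by Amir \emph{et al.} \cite{AADES20}. The closest idea is in Kozachinskiy's state lower bound for so-called 1-aware threshold protocols \cite{Ko22}, which exploits that successive population sizes at which new states become producible differ by a factor of at most two. Our contribution is to apply doubling inside a stable configuration and to play the resulting closed set directly against parity, so that no transfer lemma is needed.

The protocol of Appendix~\ref{app:tight} combines two known devices. Scaling the inputs and spreading the surplus over many nodes comes from the majority protocol of \cite{MS16}. Merging and splitting powers of two comes from succinct protocols for threshold and remainder predicates \cite{BEJ18,BEGHJ20}.

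\section{Preliminaries}
\label{sec:preliminaries}

We use the model of \cite{MS16}. A \emph{population protocol} $\ca$ has a finite set of states $Q$, an initial state for each input symbol, an output in $\{0,1\}$ for each state, and a transition function $\delta\colon Q\times Q\to Q\times Q$. It runs on $n\geq 2$ nodes, any two of which may interact. In each step, a scheduler chooses one or more disjoint ordered pairs of nodes, and $\delta$ is applied to all of them at once. A \emph{schedule} is a finite sequence of steps.

A \emph{configuration} of a population, or of a part of one, is a vector $C\in\mathbb{N}^Q$ that counts the nodes in each state. Sums, multiples, and $\leq$ are taken coordinatewise. We write $C\rsa D$ if $C$ reaches $D$ in zero or more steps, and say that $C$ \emph{can produce} $q$ if it reaches a configuration in which $q$ is present. Disjoint parts of a population can be scheduled separately, so
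\begin{equation}
\label{eq:add}
C\rsa C' \text{ and } D\rsa D' \quad\Longrightarrow\quad C+D\rsa C'+D'.
\end{equation}
In particular, if $C\leq D$, then $D$ can produce every state that $C$ can.

A configuration is \emph{output-stable} with output $b$ if it can produce only states of output $b$. An infinite execution is \emph{fair} if the set of configurations that it visits infinitely often is closed under steps. Since a population has finitely many configurations, this set is non-empty, and every schedule extends to a fair execution. A protocol \emph{stably computes} a predicate if, in every fair execution, all outputs eventually remain equal to the value of the predicate on the input. Equivalently, every configuration reachable from an initial one can reach an output-stable configuration with the correct output.

\begin{definition}[\cite{MS16}]
The \emph{symmetry} $s(C)$ of a configuration $C$ is its smallest non-zero entry. The \emph{symmetry $s(\ca,C_0)$ of $\ca$ on an initial configuration $C_0$} is the largest $k$ such that some schedule leads from $C_0$ to an output-stable configuration, and all its configurations, including the first and the last, have symmetry at least $k$.
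\end{definition}

We write $N_{min}=s(C_0)$. In \cite{MS16}, a lower bound on the symmetry of a protocol has to hold on all initial configurations with sufficiently large $N_{min}$, and an upper bound has to be witnessed for infinitely many values of $N_{min}$.

\section{Predicates of High Symmetry}
\label{sec:positive}

Let $N_i$ be the number of nodes with input $i\in[k]$. Given an initial configuration, let $L\subseteq[k]$ index the initial states present in it, with one index per state.

\begin{theorem}
\label{the:positive}
For integer constants $a_1,\ldots,a_k\geq 1$ and $c\geq 0$, the predicate $\sum_{i\in[k]}a_iN_i\geq c$ can be stably computed with symmetry at least $y=\lfloor N_{min}/(x+1)\rfloor$, where $x=\lceil c/\sum_{j\in L}a_j\rceil$.
\end{theorem}

\begin{proof}
The states are $q_0,\ldots,q_c$, input $i$ starts in $q_{\min\{a_i,c\}}$, and only $q_c$ has output $1$. The transitions are $(q_i,q_j)\ra(q_{i+j},q_0)$ if $i+j<c$, and $(q_i,q_j)\ra(q_c,q_c)$ otherwise. As long as $q_c$ is absent, the subscripts add up to $\sum_i a_iN_i$. If this sum is less than $c$, then $q_c$ never appears. Otherwise, $q_c$ is present or can be produced by gathering the sum on one node, and it converts every node that it meets. So the protocol is correct.

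The bound is trivial if $c=0$ or $y=0$. Otherwise, form $y$ groups, each with $x$ nodes of every state present. At least $y$ nodes of every such state are left over, and we keep them idle. Each group satisfies the predicate by itself, so some schedule takes all its nodes to $q_c$. Run this schedule in all groups simultaneously. Throughout, every state present occurs in all $y$ groups or on at least $y$ idle nodes.

At least $y$ nodes are now in $q_c$. For each other state in turn, convert its nodes one at a time until $y$ remain, and convert these $y$ in a single step. This ends with all nodes in $q_c$, and the symmetry is never below $y$.
\end{proof}

Since $x+1<c/\sum_{j\in L}a_j+2$, the symmetry exceeds $\lfloor N_{min}/(c/\sum_{j\in L}a_j+2)\rfloor-2$, which is the bound of \cite[Section~3.2]{MS16}.

\section{A Harder Predicate: Parity}
\label{sec:parity}

The \emph{parity} predicate is true if and only if the number $n$ of nodes is odd. All nodes start in the same state, so there is a unique initial configuration $C_n$ of size $n$, and $N_{min}=n$.

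\subsection{Constant Symmetry Can be Achieved}
\label{subsec:constant}

It is left open in \cite{MS16} whether parity can be computed with any prescribed constant symmetry without auxiliary nodes. It can, and logarithmically many states suffice.

\begin{theorem}
\label{the:tight}
For every $k\geq 1$, there is a protocol with $k+3$ states that stably computes parity and has symmetry at least $2^k$ on $C_n$ for all $n\geq 2^k(2^k+2)$. (See Appendix~\ref{app:tight} for the proof.)
\end{theorem}

\subsection{High Symmetry Cannot be Achieved}
\label{subsec:negative}

We come to the main theorem of \cite{MS16} and its new proof.

\begin{theorem}
\label{the:parity}
If a protocol $\ca$ with state set $Q$ stably computes parity, then $s(\ca,C_n)<2^{|Q|-1}$ for every odd $n$.
\end{theorem}

\begin{proof}
Otherwise, for some odd $n$, the configuration $C_n$ reaches an output-stable $C$ with output $1$ and $s(C)\geq 2^{|Q|-1}$. Let $B$ consist of one node of each state present in $C$, and let $R_i$ be the set of states that $2^iB$ can produce. Let $Q_1$ be the set of states with output $1$; it is not all of $Q$, because even populations must output $0$. Since $2^{|Q|-1}B\leq C$,
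\[
\emptyset\neq R_0\subseteq R_1\subseteq\cdots\subseteq R_{|Q|-1}\subseteq Q_1\subsetneq Q.
\]
The $|Q|$ sets $R_0,\ldots,R_{|Q|-1}$ have only $|Q|-1$ possible sizes, so $R_i=R_{i+1}\subseteq Q_1$ for some $i$.

Take any $a,b\in R_i$, possibly equal. One half of $2^{i+1}B$ can produce $a$, the other half can produce $b$, and these two nodes can then interact. Hence both states of $\delta(a,b)$ lie in $R_{i+1}=R_i$. So a population of any size whose states all lie in $R_i$ stays in $R_i$, and outputs $1$ forever.

But $C_{2n}=2C_n\rsa 2C$ by \eqref{eq:add}, and all states of $2C$ lie in $R_0\subseteq R_i$. Thus a population of even size reaches a configuration from which it can never output $0$, a contradiction.
\end{proof}

\begin{remark}
As in \cite{MS16}, the bound is witnessed by odd sizes. This is unavoidable, because the protocol of Appendix~\ref{app:tight} has symmetry $n$ for every even $n$.
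\end{remark}

\begin{remark}
\label{rem:sharper}
For odd $n\geq 2^{|Q|-1}$, the same argument gives $s(\ca,C_n)<2^{|Q|-2}$. Indeed, let $C$ be output-stable and reachable from $C_n$. The proof shows that $s(C)<2^{|Q|-1}\leq n$, so at least two states are present in $C$, and $|R_0|\geq 2$. If $s(C)\geq 2^{|Q|-2}$, then $R_0,\ldots,R_{|Q|-2}$ are $|Q|-1$ nested subsets of $Q_1$ with only $|Q|-2$ possible sizes, and we reach the same contradiction.
\end{remark}

\section{Further Research}
\label{sec:conclusions}

By Theorem~\ref{the:tight} and Remark~\ref{rem:sharper}, the best symmetry that a parity protocol with $|Q|\geq 4$ states can guarantee on all large populations is at least $2^{|Q|-3}$ and less than $2^{|Q|-2}$. It would be interesting to find its exact value.

Another question concerns majority. The last paragraph of our proof uses that doubling the input changes the answer, which is false for the predicate $N_a>N_b$. Can a closed set of states be exploited in some other way to bound the symmetry of majority when $N_a=N_b+1$?

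\appendix

\section{Proof of Theorem~\ref{the:tight}}
\label{app:tight}

\noindent\textbf{Theorem~\ref{the:tight}.}
\emph{For every $k\geq 1$, there is a protocol with $k+3$ states that stably computes parity and has symmetry at least $2^k$ on $C_n$ for all $n\geq 2^k(2^k+2)$.}

\begin{proof}
Let $K=2^k$. A node either carries a \emph{weight} $w\in\{1,2,4,\ldots,K\}$ or is in one of two weightless states $e_0,e_1$.

\medskip
\noindent\textbf{Protocol} \emph{Binary-Parity}: $Q=\{1,2,4,\ldots,K\}\cup\{e_0,e_1\}$. The initial state is $K$, and only $e_0$ has output $0$. The following rules apply to a pair in either order, and all other interactions change nothing.
\begin{align*}
\text{cancel:}&& (K,K)&\ra(e_0,e_0)\\
\text{merge:}&& (w,w)&\ra(2w,e_1) &&\text{for weights } w<K\\
\text{split:}&& (2w,e_1)&\ra(w,w) &&\text{for weights } w<K\\
\text{raise:}&& (w,e_0)&\ra(w,e_1) &&\text{for all weights } w\\
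\text{lower:}&& (e_0,e_1)&\ra(e_0,e_0)
\end{align*}

We begin with correctness. The total weight is always congruent to $nK$ modulo $2K$. From any reachable configuration, merge and cancel for as long as possible; this terminates, because both rules reduce the number of weighted nodes. The remaining weights are distinct, so their total is less than $2K$. It is therefore $K$ if $n$ is odd and $0$ if $n$ is even.

If $n$ is odd, now raise every $e_0$. A configuration of total weight $K$ without $e_0$ is output-stable with output $1$, since neither cancel nor lower can ever apply again. If $n$ is even, the step that removed the last weight created an $e_0$, and no weighted node has been available to raise it since. Lowering every $e_1$ puts all nodes in $e_0$, which is output-stable with output $0$. So the protocol stably computes parity.

We turn to symmetry. If $n$ is even, one perfect matching takes all nodes to $e_0$, and the symmetry is $n$. If $n\geq K(K+2)$ is odd, use the following schedule.
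\begin{enumerate}
\item Cancel all but $K+1$ nodes in one step. This is possible because $n-K-1$ is even, and it creates $n-K-1\geq 2K$ nodes in $e_0$.
\item Raise $K$ of these in one step, then raise one at a time until $K$ remain, and raise the last $K$ in one step.
\item In each of the next $k$ steps, split all weighted nodes. This leaves $K(K+1)$ nodes of weight $1$ and $n-K(K+1)\geq K$ nodes in $e_1$.
\item Set aside $K$ nodes of weight $1$. In each of the next $k$ steps, merge all other weighted nodes in pairs. After the $j$th of these steps there are $K^2/2^j\geq K$ nodes of weight $2^j$.
\item Cancel the resulting $K$ nodes of weight $K$ in one step. In one more step, raise them all, using the $K$ nodes set aside.
\end{enumerate}
At every moment, each state present is held by at least $K$ nodes. The last configuration has total weight $K$ and no $e_0$, so it is output-stable.
\end{proof}

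\end{document}
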